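# Lower Bounds and Sharp Iteration Counts for Uzawa Algorithms for Nonsymmetric Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how fast the Uzawa algorithms of Bramble, Pasciak and Vassilev converge on an individual nonsymmetric saddle point problem. Under their hypotheses, we attach to each problem a number $\Lambda$ given by a variational formula. For an iteration parameter $0<\tau\le 1$, the exact algorithm needs $\Lambda/\tau$ steps, up to absolute constants, to halve the worst initial error. The same holds for the multistep inexact algorithm, in a residual norm, with any inner solver of relative accuracy $1/4$.

We then consider two-dimensional Oseen problems with no-slip walls, Reynolds number $R$, and the mass matrix as pressure preconditioner. The known bound for the number of steps is $O(R^2)$. We prove that $\Lambda\ge cR$ for every smooth nonzero wind. The exact order of $\Lambda$ is $R^{3/2}$ for a uniform wind parallel to a side of the unit square, $R^2/\log^2R$ for Poiseuille flow in a periodic channel, and $R^2$ for a compactly supported vortex. In contrast, the linear one-step algorithm needs order $R^2$ steps for every smooth nonzero wind, if $\tau\le2$ and its velocity preconditioner is uniformly spectrally equivalent to the Laplacian. These conclusions apply to stable conforming finite elements on meshes which are sufficiently fine in terms of $R$.

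**Key words.** Uzawa algorithm, nonsymmetric saddle point problems, Oseen equations, lower bounds, resolvent estimates, boundary layers.

**AMS subject classifications.** 65F10, 65N22, 65N30, 76D07.

## 1 Introduction

This paper gives lower bounds, and for three model flows matching upper bounds, for the iteration counts of the Uzawa algorithms analyzed by Bramble, Pasciak and Vassilev [3]. We find that the growth of these counts with the Reynolds number depends on the flow, in a way that the constants in the existing theory do not detect.

Let $H_1$ and $H_2$ be real Hilbert spaces, and let $A:H_1\to H_1$ and $B:H_1\to H_2$ be bounded operators. The problem to be solved is

$$\begin{pmatrix}A&B^T\\ B&0\end{pmatrix}\begin{pmatrix}X\\ Y\end{pmatrix}=\begin{pmatrix}F\\ G\end{pmatrix}.\tag{1.1}$$

As in [3], the symmetric part $A_s$ of $A$ and the symmetric preconditioners $Q_B$ and $A_0$ are positive definite, and

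$$(AX,Z)\le\alpha\,(A_sX,X)^{1/2}(A_sZ,Z)^{1/2},\tag{1.2}$$

$$(1-\gamma)Q_B\le BA_s^{-1}B^T\le Q_B,\qquad 0\le\gamma<1,\tag{1.3}$$

$$A_0\le A_s\le\beta A_0.\tag{1.4}$$

Three methods are treated in [3]. The exact algorithm applies $A^{-1}$, the multistep algorithm applies an accurate approximation of $A^{-1}$, and the linear one-step algorithm applies only $A_0^{-1}$. For fixed $\beta$ and $\gamma$, the estimates proved there give $O(\alpha^4)$ steps for the first two methods and $O(\alpha^2)$ for the third. For Oseen problems, $\alpha$ is proportional to the Reynolds number $R$. In discussing their experiments, the authors suggest that the multistep algorithm with a good inner solver could be the better method when $R$ is large. We ask how much it can gain.

The classical energy argument for Uzawa's method (cf. [15] and (2.3) below) already gives $O(\alpha^2)$ steps for the exact algorithm. This agrees with the lower bound $cR^{-2}$ of Elman and Silvester [9] for the real parts of the eigenvalues of the Oseen Schur complement, and with the field of values estimates in [6], [13]. Further sufficient conditions for convergence of Uzawa methods are given in [2], [5], [14]. For constant winds with fully periodic boundary conditions, the Schur complement can be computed by Fourier analysis [8]. We are not aware of earlier sharp iteration counts in the presence of no-slip walls, or of any bound $o(R^2)$ for these algorithms.

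Our results for Oseen problems, with the mass matrix as $Q_B$, are summarized below. The entries are the orders of the number of steps as $R\to\infty$. The upper bound in the last column is that of [3].

| Wind | Exact and multistep (fixed $\tau\le1$) | Linear one-step (best $\delta$ and $\tau\le2$, fixed $\beta$) |
|---|---|---|
| any smooth nonzero wind | between $R$ and $R^2$ | $R^2$ |
| $(1,0)$ in the unit square | $R^{3/2}$ | $R^2$ |
| Poiseuille flow in a periodic channel | $R^2/\log^2R$ | $R^2$ |
| annular vortex in the unit square | $R^2$ | $R^2$ |

Thus even a perfect inner solver gains only a constant factor for the vortex. For the uniform wind, a solver of fixed accuracy gains a factor of order $R^{1/2}$.

The method of proof owes much to work on damped evolution equations. Theorem 2.1 is a discrete relative of the quantitative Gearhart–Prüss theorem of Wei [16], and the definition of $\Lambda$ resembles the resolvent tests for observability in [4]. The principle that $H^1$ eigenfunctions of an inviscid problem obstruct fast decay is due to Constantin, Kiselev, Ryzhik and Zlatoš [7], in the context of advection and diffusion.

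The plan is the following. Sections 2, 3 and 4 treat the exact, one-step and multistep algorithms for the abstract problem. Section 5 states the main result for Oseen problems and transfers it to finite elements. Section 6 contains the analysis of the three flows.

## 2 Two-sided estimates for the exact method

In this section we show that one variational quantity determines the number of steps of the exact algorithm.

We use $(A_s\cdot,\cdot)$ and $(Q_B\cdot,\cdot)$ as the inner products on $H_1$ and $H_2$. Accordingly, we write $A$, $A_0$, $B$ for $A_s^{-1}A$, $A_s^{-1}A_0$, $Q_B^{-1}B$, and transform $F$ and $G$ in the same way. The hypotheses become

$$A=I+K,\qquad K^T=-K,\qquad 1+\|K\|^2\le\alpha^2,\qquad (1-\gamma)I\le BB^T\le I.\tag{2.1}$$

We complexify the spaces when convenient. This does not change the norms of real operators. Set $D=A^{-1}B^T$ and $L=BD$. Since $(Ly,y)=(Dy,ADy)$,

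$$\operatorname{Re}(Ly,y)=\|Dy\|^2\ge\max\{\|Ly\|^2,\ (1-\gamma)\alpha^{-2}\|y\|^2\}.\tag{2.2}$$

**Algorithm 2.1 (Exact Uzawa).** *Starting from $Y_0$, compute*
$$X_{j+1}=A^{-1}(F-B^TY_j),\qquad Y_{j+1}=Y_j+\tau(BX_{j+1}-G).$$

Each step multiplies $Y-Y_j$ by $E_\tau=I-\tau L$. By (2.2),

$$\tau(2-\tau)\|Dy\|^2\le\|y\|^2-\|E_\tau y\|^2\le2\tau\|Dy\|^2.\tag{2.3}$$

Hence $\|E_\tau\|\le1$ for $0\le\tau\le2$, with strict inequality for $0<\tau<2$.

Call a complex pair $(u,p)\in H_1\times H_2$ *admissible* if $p\ne0$ and $Bu=ikp$ for some real $k$. Define

$$\Lambda=\sup_{(u,p)\ \text{admissible}}\ \frac{\|p\|^2}{\|u\|^2+\|f\|^2},\qquad f=Ku+B^Tp.\tag{2.4}$$

If $(u,p)$ is admissible, or if $p=0$, then $\operatorname{Re}(f,u)=\operatorname{Re}(p,Bu)=0$, so that

$$\|u\pm f\|^2=\|u\|^2+\|f\|^2.\tag{2.5}$$

The choice $u=0$ and the inequality $\|B^Tp\|\le\|f\|+\|K\|\|u\|$ show that $1\le\Lambda\le\alpha^2/(1-\gamma)$.

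**Theorem 2.1.** *Assume (2.1). For all $\tau_1,\dots,\tau_n\in[0,2]$,*

$$\|E_{\tau_1}\cdots E_{\tau_n}\|\ge1-\frac{\tau_1+\dots+\tau_n}{\Lambda}.\tag{2.6}$$

*For $0<\tau\le1$ and $n\ge0$,*

$$\|E_\tau^n\|^2\le\frac{20\Lambda}{(n+1)\tau}.\tag{2.7}$$

*In particular, for such $\tau$ the least $n$ with $\|E_\tau^n\|\le1/2$ lies between $\Lambda/(2\tau)$ and $80\Lambda/\tau$.*

**Remark 2.1.** By (2.6), at least $\Lambda/4$ steps are needed even if the parameter varies within $[0,2]$ from step to step.

The proof rests on two lemmas.

**Lemma 2.1.** *Let $(u,p)$ be admissible, with $Bu=ikp$, and let $\lambda$ be its quotient in (2.4). Then $y=(L+ik)^{-1}p$ satisfies $\|y\|\ge\lambda\|p\|$.*

**Proof:** The inverse exists by (2.2). Put $d=Dy$, so that $p=Bd+iky$. We have
$$ik(y,p)=-(y,Bu)=-(Ad,u)=(d,Ku-u).$$
Therefore $\|p\|^2=(d,B^Tp)+ik(y,p)=(d,f-u)$. By (2.2), $\|d\|^2=\operatorname{Re}(p,y)\le\|p\|\|y\|$. By (2.5), $\|f-u\|^2=\|p\|^2/\lambda$. Thus $\|p\|^4\le\|p\|^3\|y\|/\lambda$. $\square$

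**Lemma 2.2.** *If $0<\tau\le1$ and $|z|=1$, then $\|D(I-zE_\tau)^{-1}\|^2\le5\Lambda/\tau^2$.*

**Proof:** Let $\zeta=(z-1)/\tau$. Then $I-zE_\tau=z\tau(L+\bar\zeta)$. Passing to the adjoint, we must show that
$$q=(L^T+\zeta)^{-1}BA^{-T}g$$
satisfies $\|q\|^2\le5\Lambda\|g\|^2$. Set $u=A^{-T}(g-B^Tq)$ and $p=-q-\frac\tau2Bu$. Then $Bu=\zeta q$.

If $z=1$, then $Bu=0$. Otherwise $1/\zeta=-\tau/2+it$ with $t$ real, and $p=-itBu$. In both cases $(u,p)$ is admissible or $p=0$. The equation $A^Tu+B^Tq=g$ reads
$$u-f=g+\tfrac\tau2B^TBu.$$
By (2.5), $\|u\|\le\|u-f\|$, and so $\|u-f\|\le2\|g\|$. Finally,
$$\|q\|^2=\|p\|^2+\tfrac{\tau^2}4\|Bu\|^2\le(\Lambda+\tfrac14)\|u-f\|^2\le5\Lambda\|g\|^2.\qquad\square$$

**Proof (of Theorem 2.1):** Take $p$ and $y$ as in Lemma 2.1, and let $T_j=E_{\tau_1}\cdots E_{\tau_j}$, $T_0=I$. Since $E_\tau y=(1+i\tau k)y-\tau p$,
$$\|T_jy\|=\|(1+i\tau_jk)T_{j-1}y-\tau_jT_{j-1}p\|\ge\|T_{j-1}y\|-\tau_j\|y\|/\lambda.$$
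Summing over $j$ and letting $\lambda\to\Lambda$ proves (2.6).

For (2.7), let $y_j=E_\tau^jy_0$, $d_j=Dy_j$ and $S=\sum_{j\ge0}\|y_j\|^2<\infty$. From (2.3),
$$\tau\sum_j\|d_j\|^2\le\|y_0\|^2,\qquad S\le2\tau\sum_j(j+1)\|d_j\|^2.$$
On the unit circle,
$$\sum_j(j+1)z^jd_j=D(I-zE_\tau)^{-1}\sum_jz^jy_j.$$
Lemma 2.2 and Parseval's identity give $\sum_j(j+1)^2\|d_j\|^2\le5\Lambda S/\tau^2$. By the Schwarz inequality,
$$S^2\le4\tau^2\cdot\frac{\|y_0\|^2}{\tau}\cdot\frac{5\Lambda S}{\tau^2}.$$
Since $(n+1)\|y_n\|^2\le S$, (2.7) follows. $\square$

## 3 A lower bound for the linear one-step inexact method

In this section the spaces are finite dimensional. We show that the one-step method is limited by $\|K\|$, whatever the value of $\Lambda$.

**Algorithm 3.1 (Linear one-step inexact Uzawa).** *Starting from $(X_0,Y_0)$, compute*
$$X_{j+1}=X_j+\delta A_0^{-1}(F-AX_j-B^TY_j),\qquad Y_{j+1}=Y_j+\tau(BX_{j+1}-G).$$

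The error propagation operator is

$$\mathcal M=\begin{pmatrix}I&0\\ \tau B&I\end{pmatrix}\begin{pmatrix}I-\delta A_0^{-1}A&-\delta A_0^{-1}B^T\\0&I\end{pmatrix}.\tag{3.1}$$

Take $\delta=(3\alpha^2\beta^2)^{-1}$ and $\tau=(4\beta)^{-1}$. Then, by [3, Theorem 3.1 and Remark 3.2], each step multiplies the square of a suitable error norm by at most $1-\delta\tau(1-\gamma)/2$. The following theorem is a converse for individual problems.

**Theorem 3.1.** *Assume (2.1) and (1.4). Let $\mu=\|K\|>0$, and let $m$ be the number of singular values of $K$ greater than $\mu/(2\beta)$. If $\mu\ge24m\beta$, then for all $\delta>0$ and $0<\tau\le2$ the spectral radius of $\mathcal M$ satisfies*
$$\rho(\mathcal M)\ge1-32m\beta^2/\mu^2.$$
*If in addition $\delta>32m\beta/\mu^2$, then $\rho(\mathcal M)>1$.*

**Proof:** Suppose first that $\delta>32m\beta/\mu^2$. Let $W=A_0^{-1/2}$, so that $I\le W^2\le\beta I$. Eliminating the second component of an eigenvector shows that, for $\sigma\ne0$, the number $1+\delta\sigma$ is an eigenvalue of $\mathcal M$ exactly when $\sigma+WKW+Z(\sigma)$ is singular. Here
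$$Z(\sigma)=W^2+\tau\Big(1+\frac1{\delta\sigma}\Big)WB^TBW.$$

The skew-symmetric operator $WKW$ has norm at least $\mu$, and at most $m$ of its singular values exceed $\mu/2$. Hence some $r\in(\mu/2,\mu)$ is at distance at least $\mu/(4m)$ from all of its singular values. For $|\sigma|=r$,
$$\|Z(\sigma)\|\le3\beta+\frac{4\beta}{\delta\mu}<\frac\mu{4m}\le\|(\sigma+WKW)^{-1}\|^{-1}.$$
Thus the monic polynomials $\det(\sigma^2+\sigma WKW+t\sigma Z(\sigma))$, $0\le t\le1$, do not vanish on this circle. For $t=0$ there is a zero outside the circle. The same is therefore true for $t=1$.

Let $\sigma$ be such a zero, $v$ a corresponding unit null vector, and $\theta=\tau\|BWv\|^2$. Taking the real part of the inner product with $v$ gives
$$\Big(1+\frac{\theta}{\delta|\sigma|^2}\Big)\operatorname{Re}\sigma=-\|Wv\|^2-\theta\ge-3\beta.$$
Consequently $|1+\delta\sigma|^2\ge1-6\delta\beta+\delta^2\mu^2/4>1$.

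Now suppose that $\delta\le32m\beta/\mu^2$, so that $\delta\beta<1$. Every eigenvalue of $I-\delta WAW$ has real part at least $1-\delta\beta$. By (3.1), $|\det\mathcal M|\ge(1-\delta\beta)^{\dim H_1}$. Hence $\rho(\mathcal M)\ge1-\delta\beta$. $\square$

## 4 Two-sided estimates for the multistep inexact algorithm

In this section we show that an inner solver of fixed accuracy changes the count of Theorem 2.1 by at most a constant factor. Let $\Psi:H_1\to H_1$ be any map, linear or not, such that

$$\|\Psi(\phi)-A^{-1}\phi\|\le\tfrac14\|A^{-1}\phi\|\qquad\text{for all }\phi\in H_1.\tag{4.1}$$

This is condition (4.2) of [3] with tolerance $1/4$. The theorem in [3] requires a tolerance of order $(1-\gamma)/\alpha^2$. For symmetric problems, improved tolerances were obtained in [12].

**Algorithm 4.1 (Multistep inexact Uzawa).** *Starting from $(X_0,Y_0)$, compute*
$$X_{j+1}=X_j+\Psi(F-AX_j-B^TY_j),\qquad Y_{j+1}=Y_j+\tau(BX_{j+1}-G).$$

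We measure progress by the residual of the reduced problem and the preconditioned residual of the first equation:
$$s_j=L(Y-Y_j),\qquad r_j=A^{-1}(F-AX_j-B^TY_j),\qquad\Phi_j=\|s_j\|^2+\tfrac\tau4\|r_j\|^2.$$

**Theorem 4.1.** *Assume (2.1) and (4.1), and let $0<\tau\le1$. If $n\ge850\Lambda/\tau$, then $\Phi_n\le\Phi_0/4$ for every initial guess. If $n\le\Lambda/(30\tau)$, then $\Phi_n>\Phi_0/4$ for some initial guess, which can be chosen independently of $\Psi$.*

**Remark 4.1.** The residuals control the errors, since $\|Y-Y_j\|\le\alpha^2(1-\gamma)^{-1}\|s_j\|$ and $\|X-X_j\|\le\|r_j\|+\|Y-Y_j\|$.

The proof compares a perturbed and an unperturbed evolution, in the manner of Haraux [11]. It uses the following energy inequality.

**Lemma 4.1.** *Let $0<\tau\le1$, let $s\in H_2$ and $e\in H_1$ be real, and put $g=\tau D(Be-s)$. Then*
$$\|s+Bg\|^2-\|s\|^2\le2\|e\|\|g\|-\frac{\|g\|^2}\tau\le2\tau\|e\|^2-\frac{\|g\|^2}{2\tau}.$$

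**Proof:** We have $\|g\|^2=(Ag,g)=\tau(Be-s,Bg)$. Hence the left side equals $2(Be,Bg)-2\|g\|^2/\tau+\|Bg\|^2$. Now use $\|B\|\le1$, $\tau\le1$ and the arithmetic-geometric mean inequality. $\square$

**Proof (of Theorem 4.1):** Let $e_j=r_j-\Psi(Ar_j)$, so that $\|e_j\|\le\|r_j\|/4$. Then $X-X_{j+1}=e_j-D(Y-Y_j)$, and it follows that

$$g_j=\tau D(Be_j-s_j),\qquad s_{j+1}=s_j+Bg_j,\qquad r_{j+1}=e_j+g_j,\tag{4.2}$$

where the first equation defines $g_j$. Lemma 4.1 gives

$$\Phi_{j+1}\le\|s_j\|^2+\tfrac52\tau\|e_j\|^2\le\Phi_j-\tfrac32\tau\|e_j\|^2.\tag{4.3}$$

Regard the $e_j$ as given. The first two equations of (4.2) are then linear, so we may split
$$s_j=E_\tau^js_0+\tilde s_j,\qquad g_j=g_j^0+\tilde g_j.$$
The first parts correspond to $e_j=0$, and the second to $s_0=0$. Lemma 4.1 yields, for every $n$,

$$\|\tilde s_n\|^2+\frac1{2\tau}\sum_{j<n}\|\tilde g_j\|^2\le2\tau\sum_{j<n}\|e_j\|^2,\qquad\frac1\tau\sum_{j<n}\|g_j^0\|^2\le\|s_0\|^2-\|E_\tau^ns_0\|^2.\tag{4.4}$$

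By (4.3), (4.4) and (2.7),
$$\Phi_n\le2\|E_\tau^{n-1}s_0\|^2+4\tau\sum_{j<n}\|e_j\|^2\le\frac{40\Lambda}{n\tau}\Phi_0+\frac83(\Phi_0-\Phi_n).$$
For $n=\lceil120\Lambda/\tau\rceil\le121\Lambda/\tau$, this gives $\Phi_n\le\frac9{11}\Phi_0$. The first assertion follows, because $(9/11)^7<1/4$ and $\Phi_j$ is nonincreasing.

Next let $n\le\Lambda/(30\tau)$. By (2.6), there is a real unit vector $s_0$ with $\|E_\tau^ns_0\|\ge24/25$. Choose the initial guess which produces this $s_0$ and $r_0=0$. Write $|\cdot|$ for the $\ell^2$ norm over $0\le j<n$. By (4.2) and (4.4),
$$4|e|\le|r|\le|e|+|g^0|+|\tilde g|\le3|e|+|g^0|.$$
Thus $|e|^2\le|g^0|^2\le2/25$, and (4.4) gives $\|\tilde s_n\|\le2/5$. We conclude that $\|s_n\|\ge14/25>1/2$, while $\Phi_0=1$. $\square$

## 5 Application to Oseen problems

Here we apply the preceding results to the linear systems produced by the implicit Picard iteration for the steady Navier–Stokes equations.

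Let $\Omega$ be the unit square or the periodic channel $(\mathbb R/\mathbb Z)\times(0,1)$, with coordinates $(x,y)$. Let $H_1=\mathbf V$ consist of the $H^1$ vector fields vanishing on $\partial\Omega$, with norm $\|\nabla\mathbf u\|$ and dual norm $\|\cdot\|_{-1}$. Let $H_2=\Pi$ consist of the $L^2$ functions of mean zero. Unmarked norms of functions are $L^2$ norms.

The wind $\mathbf w$ is a fixed real field in $C^\infty(\bar\Omega)^2$. With Temam's skew-symmetric convection operator, the problem is

$$-\Delta\mathbf u+R\,\mathcal C\mathbf u+\nabla p=\mathbf F,\qquad\nabla\cdot\mathbf u=0,\qquad\mathcal C\mathbf u=(\mathbf w\cdot\nabla)\mathbf u+\tfrac12(\nabla\cdot\mathbf w)\mathbf u.\tag{5.1}$$

We take $B=-\nabla\cdot$ and $Q_B=I$, which is the choice of $Q_B$ in [3]. Condition (1.3) follows from two standard facts [10]. First, $\|\nabla\cdot\mathbf u\|\le\|\nabla\mathbf u\|$ on $\mathbf V$. Second, every $q\in\Pi$ is the divergence of a field $\mathbf z\in H_0^1((0,1)^2)^2$ with $\|\nabla\mathbf z\|\le C\|q\|$. In particular, $\|q\|\le C\|\nabla q\|_{-1}$.

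In the notation of (2.1), $K=RK_1$ with $K_1=(-\Delta)^{-1}\mathcal C$. The operator $K_1$ is compact on $\mathbf V$, because $\mathcal C$ maps $\mathbf V$ boundedly into $L^2$. After replacing $p$ by $Rp$, formula (2.4) becomes

$$\Lambda(R)=\sup\frac{R^2\|p\|^2}{a^2+R^2b^2},\qquad a=\|\nabla\mathbf u\|,\qquad b=\|\mathcal C\mathbf u+\nabla p\|_{-1}.\tag{5.2}$$

The supremum is over complex $\mathbf u\in\mathbf V$ and $0\ne p\in\Pi$ with $\nabla\cdot\mathbf u=ikp$ for some real $k$.

By an *annular vortex* we mean a wind $\mathbf w=r\omega(r)\mathbf e_\theta$, in polar coordinates about the center of the square. Here $\omega$ is smooth, is positive and log-concave on an interval $(r_1,r_2)$ with $0<r_1<r_2<1/2$, and vanishes elsewhere. An example is $\omega=\exp(-1/[(r-r_1)(r_2-r)])$ on that interval. Since $(\mathbf w\cdot\nabla)\mathbf w$ is a gradient, such a wind is a steady no-slip Navier–Stokes flow for every viscosity $\nu$, with force $-\nu\Delta\mathbf w$.

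The next theorem is our main result. The constants $c$ and $C$, and those implied by $\asymp$, may depend on $\mathbf w$ but not on $R$.

**Theorem 5.1.** *The following hold for all sufficiently large $R$.*

1. *For every smooth $\mathbf w\not\equiv0$, $\;cR\le\Lambda(R)\le CR^2$.*
2. *For an annular vortex in the unit square, $\;\Lambda(R)\asymp R^2$.*
3. *For $\mathbf w=(1,0)$ in the unit square, $\;\Lambda(R)\asymp R^{3/2}$.*
4. *For $\mathbf w=(4y(1-y),0)$ in the periodic channel, $\;\Lambda(R)\asymp R^2/\log^2R$.*

**Remark 5.1.** By Theorem 2.1 with $\tau=1$, the spectral radius of $I-L$ is at most $1-c/\Lambda$. For the uniform wind, the spectrum of $L$ therefore lies in $\operatorname{Re}z\ge cR^{-3/2}$, in place of the bound $cR^{-2}$ of [9].

This gain cannot be seen in a single step. Take $\mathbf u=\nabla\phi$ and $p=-\phi_x$ with $0\ne\phi\in C_c^\infty(\Omega)$. Then $RDp=-A^{-1}K\mathbf u$, and $\|A^{-1}K\|\le1$. Hence (2.3) gives $\|E_\tau\|\ge1-C\tau R^{-2}$.

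We prove the first part of the theorem now. The other three are proved in Section 6.

**Proof (of Theorem 5.1, part 1):** The upper bound is $\Lambda\le\alpha^2/(1-\gamma)$.

For the lower bound, choose an interior point at which $\mathbf w\ne0$. There the function $|\boldsymbol\xi|^2+\mathbf w\cdot\boldsymbol\xi$ vanishes at $\boldsymbol\xi=-\mathbf w$, and its $\boldsymbol\xi$-gradient does not. The method of characteristics gives a real smooth $\phi$ near this point with
$$|\nabla\phi|^2+\mathbf w\cdot\nabla\phi=0,\qquad\nabla\phi\ne0.$$
Let $\chi\not\equiv0$ be a smooth cutoff supported in this neighborhood. Set
$$\mathbf u=\chi e^{ik\phi}\nabla\phi,\qquad p=(ik)^{-1}\nabla\cdot\mathbf u.$$
For large $k$ we have $\|p\|\ge c$ and $a\le Ck$. The terms of order $k$ in $\mathcal C\mathbf u+\nabla p$ cancel by the choice of $\phi$. What remains is $(\mathbf c_0+k^{-1}\mathbf c_1)e^{ik\phi}$, where $\mathbf c_0$ and $\mathbf c_1$ are fixed smooth fields supported in the support of $\chi$. One integration by parts gives $b\le C/k$. Now take $k=R^{1/2}$ in (5.2). $\square$

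We turn to discretizations. Let $\mathbf V_h\times\Pi_h\subset\mathbf V\times\Pi$ be finite element spaces whose orthogonal projections $P_h$ and $\pi_h$ converge strongly to the identity as $h\to0$. Assume that the Galerkin discretization of (5.1) satisfies (1.3) with $Q_B=I$ and with $\gamma<1$ independent of $h$. Let $\Lambda_h$ be the quantity (2.4) for the discrete problem.

**Lemma 5.1.** *For fixed $R$,*
$$\Lambda\le\liminf_{h\to0}\Lambda_h\le\limsup_{h\to0}\Lambda_h\le\max\{\Lambda,(1-\gamma)^{-1}\}.$$

**Proof:** We use the notation and norms of Section 2. Let $(u,p)$ be admissible, and put $g=Au+B^Tp$. Consider the Galerkin approximation $(u_h,p_h)$ of the system $Au+B^Tp=g$, $Bu-ikp=0$. It is uniformly stable, since $\|A_h^{-1}\|\le1$ and $\|(L_h+ik)^{-1}\|\le\alpha^2/(1-\gamma)$. Hence $p_h\to p$. For small $h$ the discrete pair is admissible, and by (2.5) its denominator in (2.4) is $\|P_hg\|^2\le\|g\|^2$. This proves the first inequality.

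For the last inequality, take discrete admissible pairs with $\|p_h\|=1$ and denominators $\Lambda_h^{-1}+o(1)$. Then $u_h$ and $k_h$ are bounded. Along a subsequence realizing the upper limit, we may assume that $k_h\to k$, $u_h\rightharpoonup u$ and $p_h\rightharpoonup p$. It follows that $Bu=ikp$, and that $f_h=P_h(Ku_h+B^Tp_h)$ converges weakly to $f=Ku+B^Tp$. Since $K$ is compact,
$$f_h-f=P_hB^T(p_h-\pi_hp)+o(1)$$
in norm. The discrete form of (1.3) now gives
$$\|f_h\|^2=\|f\|^2+\|f_h-f\|^2+o(1)\ge\|f\|^2+(1-\gamma)(1-\|p\|^2)+o(1).$$
Therefore $\liminf\Lambda_h^{-1}\ge\Lambda^{-1}\|p\|^2+(1-\gamma)(1-\|p\|^2)$, where $\|p\|\le1$. $\square$

**Corollary 5.1.** *Let $\mathbf w\not\equiv0$ be smooth, let $\beta$ be fixed, and let $R$ be sufficiently large.*

1. *There is $h_0(R)>0$ such that $\Lambda(R)/2\le\Lambda_h\le2\Lambda(R)$ for $h\le h_0(R)$. On these meshes, Algorithms 2.1 and 4.1 with $0<\tau\le1$ take $\asymp\Lambda(R)/\tau$ steps, in the sense of Theorems 2.1 and 4.1.*
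2. *There is $h_1>0$, independent of $R$, such that $\rho(\mathcal M)\ge1-CR^{-2}$ for $h\le h_1$. This holds for every $A_0$ satisfying (1.4), every $\delta>0$ and every $0<\tau\le2$, with $C=C(\mathbf w,\beta)$.*

**Proof:** The first part follows from Lemma 5.1, since $\Lambda(R)\to\infty$.

For the second part, the discrete skew-symmetric operator is $R$ times the compression of the nonzero compact operator $K_1$ to $\mathbf V_h$. Its norm is at least $R\|K_1\|/2$ for $h\le h_1$. Compression does not increase singular values. Hence $m$ in Theorem 3.1 is at most the number of singular values of $K_1$ greater than $\|K_1\|/(4\beta)$. This number is independent of $R$ and $h$, and Theorem 3.1 applies. $\square$

**Remark 5.2.** The same argument shows that Algorithm 3.1 with $\tau\le2$ diverges on these meshes, for some initial guesses, once $\delta>CR^{-2}$. The choice $\delta=1/R$ used in the experiments of [3] thus fails for every fixed smooth nonzero wind when $R$ is large enough. This is consistent with the breakdown reported there on the finest mesh.

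## 6 Three model flows

In this section we complete the proof of Theorem 5.1. Formula (5.2) asks how nearly the inviscid equations
$$\mathcal C\mathbf u+\nabla p=0,\qquad\nabla\cdot\mathbf u=ikp$$
can be solved under the no-slip condition. For the vortex they can be solved exactly, and the following lemma gives part 2.

**Lemma 6.1.** *For an annular vortex there is an admissible pair with $b=0$.*

**Proof:** We look for
$$\mathbf u=\big(i\rho(r)\mathbf e_r+\sigma(r)\mathbf e_\theta\big)e^{2i\theta},\qquad p=r^{-1}q(r)e^{2i\theta}.$$
Here $\mathcal C=\omega\partial_\theta$, with $\partial_\theta\mathbf e_r=\mathbf e_\theta$ and $\partial_\theta\mathbf e_\theta=-\mathbf e_r$. On $(r_1,r_2)$ the inviscid equations reduce to

$$\sigma=-\frac\rho2-\frac q{r^2\omega},\qquad q'=\frac32r\omega\rho,\qquad\rho'=\Big(k+\frac2{r^2\omega}\Big)\frac qr.\tag{6.1}$$

Minimize
$$\int_{r_1}^{r_2}\Big(\frac{2q'^2}{3r\omega}+\frac{2q^2}{r^3\omega}\Big)dr\qquad\text{over real }q\in H_0^1(r_1,r_2)\text{ with }\int_{r_1}^{r_2}\frac{q^2}r\,dr=1.$$
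The weights are bounded below by a positive constant, so a minimizer exists. It can be taken nonnegative, and is then smooth and positive in the open interval. Define $\rho$ and $\sigma$ by the first two equations of (6.1). The third is the Euler equation, with $-k$ equal to the minimum.

We check the behavior at the endpoints. Near $r_1$ we have $\rho'>0$, because $\omega\to0$. Also $\rho>0$ there, since otherwise $q'<0$ on an interval beginning at $r_1$, contradicting $q(r_1)=0$ and $q>0$. In the same way, $\rho'>0$ and $\rho<0$ near $r_2$. Hence $\rho$ is bounded.

Near $r_1$ we have $\omega'>0$, and log-concavity gives $\omega(t)\le\omega(r)e^{-(r-t)\omega'(r)/\omega(r)}$. Thus
$$q(r)\le C\int_{r_1}^r\omega(t)\,dt\le C\min\{\omega(r),\ \omega(r)^2/|\omega'(r)|\}.$$
The same final bound holds near $r_2$. It follows that $q/\omega$ and its derivative are bounded. By (6.1), $\rho$ and $\sigma$ are Lipschitz on $[r_1,r_2]$.

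Outside this interval set $q=0$ and $\sigma=-(r\rho)'/2$, which makes $\mathbf u$ divergence free there. On each side, choose $\rho$ smooth and vanishing near $r=0$ and for $r\ge1/2$. Prescribe its value and derivative at $r_1$ and $r_2$ so that $\rho$ and $\sigma$ are continuous. Then $\mathbf u\in\mathbf V$ and $p\in\Pi\cap H^1$, and the inviscid equations hold throughout $\Omega$. $\square$

Next we consider the uniform wind. Write $\mathbf u=(u,v)$, so that the residual $\mathbf f=\mathcal C\mathbf u+\nabla p$ has components
$$f_1=u_x+p_x,\qquad f_2=v_x+p_y.$$
In the next two lemmas, $\ell=R^{-1/2}$ is the thickness of the boundary layer and
$$\chi(x)=\min\{1,\ x/\ell^2,\ (1-x)/\ell^2\}.$$
Note that $\|1-\chi\|\le\ell$ and $\|\chi'\|\le2/\ell$.

**Lemma 6.2.** *For $\mathbf w=(1,0)$ in the unit square, $\Lambda(R)\ge cR^{3/2}$ for large $R$.*

**Proof:** Let $\sigma(y)=\sigma_0(y)-\sigma_0(1-y)$, where $\sigma_0(y)=y(1-y/\ell)_+^2$. Then $\sigma=0$ and $\sigma'=1$ at $y=0,1$, and $\|\sigma^{(j)}\|\le C\ell^{3/2-j}$ for $j=0,1,2$. With $\psi=e^{2\pi ix}$, set
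$$u=(\psi-1)(1-\sigma'),\qquad v=2\pi i\,\psi\chi\sigma,\qquad r=\psi(1-\chi)\sigma',\qquad p=r-\psi.$$
Then $\mathbf u\in\mathbf V$ and $\nabla\cdot\mathbf u=-2\pi ip$. Moreover,
$$f_1=r_x-(2\pi i\,\psi\sigma)_y,\qquad f_2=v_x+r_y.$$
The norms of $r$, $\sigma$ and $v$ are $O(\ell^{3/2})$, so $b\le C\ell^{3/2}$. Also $a\le C\ell^{-1/2}$ and $\|p\|\to1$. Substitution in (5.2) gives the result. $\square$

The matching upper bound must be uniform in $k$. We obtain it by showing that the walls $y=0,1$ control every Fourier mode of $p$.

**Lemma 6.3.** *For $\mathbf w=(1,0)$ in the unit square, $\Lambda(R)\le CR^{3/2}$ for large $R$.*

**Proof:** Let $(\mathbf u,p)$ be admissible, and put
$$M=\ell^{1/2}a+\ell^{-3/2}b,\qquad\eta=\ell^{1/2}(M+\|p\|).$$
Since $M^2\le2\ell(a^2+R^2b^2)$, it suffices to prove that $\|p\|\le CM$. We have $|k|\|p\|\le a\le\ell^{-1/2}M$. We may therefore assume that $|k|\le\varepsilon\ell^{-1/2}$, where $\varepsilon\in(0,1)$ is an absolute constant to be fixed below. Until then, the constants $C$ do not depend on $\varepsilon$.

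For $\xi\in2\pi\mathbb Z$, let $\hat p_\xi(y)=\int_0^1p\,e^{-i\xi x}dx$, and use the same notation for other functions.

*Step 1: high frequencies.* The function $\zeta=u+p$ satisfies $\zeta_x=f_1$ and $\zeta_y=f_2+u_y-v_x$. Divide the square into horizontal strips of a common height between $\ell/2$ and $\ell$. Let $q$ be $\zeta$ minus its mean on each strip. Rescaling the right inverse of the divergence from the square to the strips gives $\mathbf z\in\mathbf V$, vanishing on the boundary of each strip, with
$$\nabla\cdot\mathbf z=q,\qquad\|\nabla\mathbf z\|\le C\|q\|/\ell,\qquad\|z_2\|\le C\ell\|q\|.$$
Hence
$$\|q\|^2=(\zeta,\nabla\cdot\mathbf z)=-\langle\mathbf f,\mathbf z\rangle-(u_y-v_x,z_2)\le C(b/\ell+\ell a)\|q\|\le CM\|q\|.$$
For $\xi\ne0$ we have $\hat p_\xi=\hat q_\xi-\hat u_\xi$. Since $u$ vanishes at $x=0,1$, we also have $\sum\xi^2\|\hat u_\xi\|^2\le a^2$. Consequently

$$\sum_{|\xi|>\ell^{-1/2}}\|\hat p_\xi\|^2\le CM^2.\tag{6.2}$$

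*Step 2: equations for the other modes.* Fix $|\xi|\le\ell^{-1/2}$ and omit the subscript. By the Hahn–Banach theorem, a functional on $H_0^1(0,1)$ bounded by $c_1\|\phi'\|+c_0\|\phi\|$ has the form $g'+s$, with $\|g\|\le c_1$ and $\|s\|\le c_0$.

Test $f_1$ with $(e^{-i\xi x}-1)\phi(y)$ and $f_2$ with $\chi e^{-i\xi x}\phi(y)$. In the second case, replacing $\chi$ by $1$ in the integrals of $v_x$ and $p$ causes an error of at most $\ell a\|\phi\|+\ell\|p\|\|\phi'\|$. Together with the constraint, we obtain

$$i\xi(\hat u+\hat p)=g_1'+s_1,\qquad i\xi\hat v+\hat p'=g_2'+s_2,\qquad i\xi\hat u+\hat v'=ik\hat p,\tag{6.3}$$

where

$$\begin{aligned}\|g_1\|&\le2b\le2\ell\eta,&\qquad\|s_1\|&\le|\xi|b\le\ell^{1/2}\eta,\\ \|g_2\|&\le b+\ell\|p\|\le\ell^{1/2}\eta,&\qquad\|s_2\|&\le Cb/\ell+\ell a\le C\eta.\end{aligned}\tag{6.4}$$

If $\xi=0$, then $(\hat p-g_2)'=s_2$ and $\hat p$ has mean zero. Thus $\|\hat p_0\|\le C\eta$.

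For $\xi\ne0$, define
$$P=\hat p-g_2,\qquad V=-i\xi(\hat v+g_1),\qquad\mu=\xi(k+\xi),\qquad\lambda=(1+|\mu|)^{1/2}\le2\ell^{-1/2}.$$
Eliminating $\hat u$ from (6.3) gives

$$P'=V+e_1,\qquad V'=\mu P+e_2,\tag{6.5}$$

with $e_1=i\xi g_1+s_2$ and $e_2=\mu g_2+i\xi s_1$. By (6.4), $\|e_1\|+\|e_2\|/\lambda\le C\eta$. Put $z(y)=|P(y)|+|V(y)|/\lambda$ and $Z=\max_{[0,1]}z$. We claim that

$$Z\le C\big(z(0)+z(1)+\eta\big).\tag{6.6}$$

For $|\mu|\le1$ this follows from Gronwall's inequality. For $|\mu|>1$, the functions $\psi_\pm=V\pm\sqrt\mu\,P$ satisfy
$$\psi_\pm'=\pm\sqrt\mu\,\psi_\pm+e_2\pm\sqrt\mu\,e_1.$$
Integrate each equation from an endpoint from which its exponential factor does not grow. Since $\lambda/\sqrt2\le|\sqrt\mu|\le\lambda$, this gives (6.6).

*Step 3: values at the walls.* Choose $0\le\phi_\ell\in C_c^\infty(0,\ell)$ with integral one, $\|\phi_\ell\|\le C\ell^{-1/2}$ and $\|\phi_\ell'\|\le C\ell^{-3/2}$. On $(0,\ell)$ we have $|\hat u|\le\ell^{1/2}\|\hat u'\|$. The first equation of (6.3), with (6.4) and $\ell^{-3/2}b\le M$, gives
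$$\Big|\int P\phi_\ell\Big|\le\ell^{1/2}\|\hat u'\|+CM/|\xi|+C\eta.$$
The third equation of (6.3) and $\hat v(0)=0$ give, on $(0,\ell)$,
$$|\xi\hat v|\le|\xi k|\big(\ell Z+\ell^{1/2}\|g_2\|\big)+\xi^2\ell^{3/2}\|\hat u'\|\le\varepsilon Z+\eta+\ell^{1/2}\|\hat u'\|.$$
Since $|\xi|\|g_1\|\|\phi_\ell\|\le C\eta$, it follows that
$$\Big|\int V\phi_\ell\Big|\le\varepsilon Z+\ell^{1/2}\|\hat u'\|+C\eta.$$
By (6.5), $P$ and $V/\lambda$ each vary by at most $\ell\lambda Z+C\eta$ on $[0,\ell]$. Therefore
$$z(0)\le C\big((\varepsilon+\ell^{1/2})Z+\ell^{1/2}\|\hat u'\|+M/|\xi|+\eta\big).$$
The same bound holds for $z(1)$. We now fix $\varepsilon$ so small that, for large $R$, the terms in $Z$ can be absorbed in (6.6). This yields
$$\|\hat p_\xi\|\le Z+\eta\le C\big(\ell^{1/2}\|\hat u_\xi'\|+M/|\xi|+\eta\big).$$

*Step 4: summation.* There are $O(\ell^{-1/2})$ frequencies with $|\xi|\le\ell^{-1/2}$, and $\ell\sum\|\hat u_\xi'\|^2\le M^2$. Summing squares and adding (6.2), we find
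$$\|p\|^2\le CM^2+C\ell^{-1/2}\eta^2=CM^2+C\ell^{1/2}(M+\|p\|)^2.$$
For large $R$ this implies $\|p\|\le CM$. $\square$

Finally we consider Poiseuille flow, with $U=4y(1-y)$. The numerator and denominator in (5.2) are now sums over the Fourier modes $e^{i\xi x}$, $\xi\in2\pi\mathbb Z$, and the constraint holds mode by mode. It is thus enough to consider a single mode. We write $u$, $v$, $p$ for its coefficients, which are functions of $y$.

The lower bound comes from a mode concentrated where the flow is fastest.

**Lemma 6.4.** *For Poiseuille flow, $\Lambda(R)\ge cR^2/\log^2R$ for large $R$.*

**Proof:** Let $\xi$ be large and positive. Let $q$, with $\|q\|=1$, be the first Dirichlet eigenfunction of
$$-(q'/U)'+\xi^2q/U=\lambda q\qquad\text{on }J=(1/8,7/8).$$
A fixed test function supported where $U\ge9/10$ shows that $\xi^2\le\lambda\le\frac76\xi^2$ for large $\xi$. In particular, $\|q'\|\le C\xi$.

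We use an exponential weight, as in Agmon's estimates [1]. Let $\psi=\frac\xi4(|y-\frac12|-\frac14)_+$. Multiplying the equation by $e^{2\psi}q$ gives
$$\int_J\frac{|(e^\psi q)'|^2}U+\int_J\Big(\frac{\xi^2-\psi'^2}U-\lambda\Big)e^{2\psi}q^2=0.$$
Where $\psi>0$ we have $U\le3/4$, so the expression in parentheses is at least $\xi^2/12$. Elsewhere it is at least $-\lambda$. Thus $\|(e^\psi q)'\|+\xi\|e^\psi q\|\le C\xi$. On the part of $J$ where $|y-\frac12|\ge\frac5{16}$, the norms of $q$ and $q'/\xi$ are therefore $O(e^{-\xi/64})$.

Fix $\chi\in C_c^\infty(J)$ equal to one for $|y-\frac12|\le\frac5{16}$. Set
$$u=-\frac{\chi q}U,\qquad v=\frac{i\chi q'}{\xi U},\qquad r=-\frac{\chi'q'}{\lambda U},\qquad p=\chi q+r,\qquad k=-\frac\lambda\xi.$$
Direct calculation gives
$$i\xi u+v'=ikp,\qquad i\xi(Uu+p)=i\xi r,\qquad i\xi Uv+p'=r'+\chi'q.$$
Hence $b\le\|r\|+C\|\chi'q\|\le Ce^{-\xi/64}$. Also $\|p\|\to1$, and $a\le C\xi$ because $v'=ikp-i\xi u$. Take for $\xi$ the least multiple of $2\pi$ exceeding $64\log R$, and apply (5.2). $\square$

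**Lemma 6.5.** *For Poiseuille flow, $\Lambda(R)\le CR^2/\log^2R$ for large $R$.*

**Proof:** Normalize an admissible mode by $a^2+R^2b^2=1$. We must show that $\|p\|\le C/\log R$. If $\xi=0$, then $\|p\|\le Cb\le C/R$. If $\xi\ne0$, then
$$|k|\|p\|\le1,\qquad\|p\|\le C(b+\|U\mathbf u\|)\le C(R^{-1}+|\xi|^{-1}).$$
We may therefore assume that $\kappa=|k|+|\xi|$ satisfies $2\pi\le\kappa\le\frac1{12}\log R$.

Let $\ell=R^{-1/3}$, so that $b\le\ell^3$. Representing the residuals as in Step 2 of Lemma 6.3, we have

$$i\xi(Uu+p)=g_1'+s_1,\qquad i\xi Uv+p'=g_2'+s_2,\qquad i\xi u+v'=ikp,\tag{6.7}$$

with $\|g_j\|\le\ell^3$ and $\|s_j\|\le|\xi|\ell^3$. Put $P=p-g_2$.

On $(0,2\ell)$ we have $|u|+|v|\le C\ell^{1/2}$ and $U\le8\ell$. Take $\phi_\ell$ as in Step 3 of Lemma 6.3, with the present $\ell$. The first equation of (6.7) gives $|\int P\phi_\ell|\le C\ell^{3/2}$. The second shows that $P$ varies by at most $C\kappa\ell^{5/2}$ on $[0,2\ell]$. Thus

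$$|P|\le C\kappa\ell^{3/2}\qquad\text{on }[0,2\ell].\tag{6.8}$$

On $[\ell,1/2]$, where $U\ge2\ell$, define $Q=P/U$ and $V=v+g_1/U$. From (6.7),
$$V'=i(kU+\xi)Q+e_1,\qquad Q'=-\frac{U'}UQ-i\xi V+e_2,$$
where
$$e_1=i\Big(k+\frac\xi U\Big)g_2-\frac{s_1}U-\frac{U'g_1}{U^2},\qquad e_2=\frac{i\xi g_1+s_2}U.$$
On this interval $\|e_1\|+\|e_2\|\le C\kappa\ell$ and $U'\ge0$. Hence $z=|Q|+|V|$ satisfies
$$z'\le\kappa z+|e_1|+|e_2|\qquad\text{almost everywhere.}$$
The mean of $|V|$ over $[\ell,2\ell]$ is at most $C\ell^{1/2}$. By (6.8), there is thus a point $y_0\in[\ell,2\ell]$ with $z(y_0)\le C\kappa\ell^{1/2}$. Gronwall's inequality on $[y_0,1/2]$, together with (6.8), gives $|P|\le C\kappa e^\kappa\ell^{1/2}$ on $[0,1/2]$.

The other half of the channel is treated by reflection. We conclude that
$$\|p\|\le C\kappa e^\kappa R^{-1/6}\le CR^{-1/12}\log R\le C/\log R.\qquad\square$$

Lemmas 6.2 and 6.3 give part 3 of Theorem 5.1, and Lemmas 6.4 and 6.5 give part 4. The proof of the theorem is complete.

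To summarize, the vortex shows that, in the parameter ranges considered here, the order $R^2$ cannot be lowered in a general estimate for any of the three algorithms. This remains true for smooth no-slip Navier–Stokes flows in the unit square. For a particular smooth flow, an accurate inner solver can reduce the number of outer steps by an unbounded factor, but never by more than $O(R)$. We do not know whether some smooth wind attains $\Lambda(R)\asymp R$, and we have not quantified the mesh threshold $h_0(R)$. Our counts exclude the cost of the inner solves, and the Oseen lower bounds do not cover Krylov acceleration or pressure preconditioners adapted to the wind.
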